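# Relaxed Utility Maximization in Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the asymptotic elasticity of a utility function equals one, an optimal payoff need not exist. Biagini and Guasoni recovered existence in complete markets on a Polish space by allowing payoffs to be measures, under two assumptions which tie the utility to the topology.

We consider any market with finitely many semimartingale assets and an equivalent σ-martingale measure, and any Inada utility on the half line for which the value is finite. We compute the relaxation of expected utility for convergence in probability. Its singular term is an explicit functional of a trading strategy with withdrawals, weighted by the infimum of the deflators with finite entropy. The relaxed problem has a solution for every initial endowment, and four conditions characterize all solutions. In an incomplete market the singular term can be positive at every endowment, although the value function is strictly concave. In the complete case, we replace the two assumptions of Biagini and Guasoni by a necessary and sufficient condition for an optimal measure to exist.

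## 1 Introduction

Fix a horizon $T<\infty$ and a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ with the usual conditions, where $\mathcal F_0$ is trivial and $\mathcal F=\mathcal F_T$. Discounted prices form an $\mathbb R^d$-valued semimartingale $S$. Throughout, $S$ is a σ-martingale under some probability $Q\sim P$, which need not be unique. Expectations without a subscript refer to $P$. For $x>0$ put

$$\mathcal X(x)=\{X=x+H\cdot S: X\ge0\},\qquad C(x)=\{\xi\in L^0_+:\xi\le X_T\text{ for some }X\in\mathcal X(x)\}.$$

The elements of $\mathcal X(x)$ are $Q$-local martingales [AS94], so $C(x)$ is bounded in $L^1(Q)$. The primal problem is

$$u(x)=\sup_{\xi\in C(x)}E[U(\xi)].\tag{1}$$

When $u$ is finite, Kramkov and Schachermayer showed that (1) has a solution if the asymptotic elasticity of $U$ is less than one [KS99], and more generally if $L:=\lim_{x\to\infty}u(x)/x$ is zero [KS03]. Mostovyi [Mos15] extended the latter result to consumption. With finitely many trading dates no elasticity condition is needed [RS06]. In general, however, a maximizing sequence can draw part of its utility from ever larger payoffs on ever smaller events, and this part is lost in the limit.

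Biagini and Guasoni [BG08, Theorem 3.8] accounted for the lost utility when the market is complete and $\Omega$ is Polish. They identify $\xi$ with the measure $\xi\,dQ$, and show that a singular measure $\mu_s$ contributes $\int\varphi\,d\mu_s$ for a certain upper semicontinuous function $\varphi$. An optimal measure then exists if $\varphi=0$ a.s. (their Assumption A) and a compactness condition holds (their Assumption B).

This construction depends on having a single pricing measure. In an incomplete market, the money spent on a vanishing event has to be valued under all deflators at once. We therefore record *when* money leaves the ordinary portfolio, and we use no topology on $\Omega$.

**Definition 1.1.** The set $\overline{\mathcal X}(x)$ of *relaxed wealth processes* consists of the nonnegative processes

$$X_t=x+(H\cdot S)_t-A_t-B_{t-}.\tag{2}$$

Here $A$ is predictable, càdlàg and nondecreasing, with $A_0=0$. The process $B$ is adapted, càdlàg, nondecreasing and equal to the sum of its jumps, with $B_{0-}=0$ and $\Delta B_T=0$.

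The processes $A$ and $B$ represent the money set aside for long shots. They are determined by $X$: the jumps of $B$ are $X_t-X_{t+}$, and $A$ comes from the canonical decomposition of $X+B_-$ under $Q$. Note that $X_T\in C(x)$.

A *deflator* is a nonnegative càdlàg process $Y$ such that $XY$ is a supermartingale for every $X\in\mathcal X(1)$. With $V$ the convex conjugate of $U$, let

$$\mathcal D=\{Y\text{ deflator}:E[V(Y_T)]<\infty\}.$$

The role of $\varphi$ is taken by the essential infimum $\Phi$ of $\mathcal D$, constructed in Lemma 2.3. For a nonnegative optional process $Z$ set

$$\delta(Z)=\lim_{k\to\infty}\sup_\tau E[(Z_\tau-k)^+],$$

where $\tau$ runs over the $[0,T]$-valued stopping times. Thus $\delta(Z)=0$ exactly when $Z$ is of class (D). For $X\in\overline{\mathcal X}(x)$, and $Y$ either a deflator or $\Phi$, define

$$\Lambda_Y(X)=E\Big[\int_{(0,T]}Y_{t-}\,dA_t+\int_{[0,T)}Y_t\,dB_t\Big]+\delta(XY),\qquad \Lambda(X)=\Lambda_\Phi(X).\tag{3}$$

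The *relaxed functional* is the upper semicontinuous envelope of expected utility on $C(x)$:

$$\mathcal R_x(\xi)=\sup\Big\{\limsup_nE[U(\xi^n)]:\ \xi^n\in C(x),\ \xi^n\to\xi\text{ in probability}\Big\}.$$

Under the assumptions stated below, Theorem 2.9 gives

$$\mathcal R_x(\xi)=E[U(\xi)]+\max\{\Lambda(X):X\in\overline{\mathcal X}(x),\ X_T\ge\xi\}.\tag{4}$$

The main result, Theorem 3.1, shows that $E[U(X_T)]+\Lambda(X)$ attains the value $u(x)$ on $\overline{\mathcal X}(x)$ for every $x>0$, and it characterizes the maximizers. Completeness and Assumptions A and B are all dropped, and no finitely additive measure appears. Section 3.3 returns to the setting of [BG08]. Section 4 shows that each of the three terms in (3) is needed.

Several ideas come from earlier work. The definition of $\Phi$, and the combination of the Fenchel and Fatou inequalities in Lemma 2.7, adapt [BG08]. Generalized limits of optimizing sequences are familiar in entropy minimization [CM12], where the missing part has been described by singular functionals on Orlicz spaces [Leo10]. Proposition 2.5 rests on [CS16] and is related to the compactness results of [DS99] and [Mel24]. Finite dimensionality is used to dominate wealth in [RS06], and Proposition 2.6 uses it in a similar way.

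**Assumptions on the utility function.** The function $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$. Set $U(0)=U(0+)$, $V(y)=\sup_{z>0}\{U(z)-zy\}$, and $I=(U')^{-1}$ with $I(0)=\infty$.

**Assumption 0.** $u(x)<\infty$ for some $x>0$.

By concavity $u$ is then finite everywhere. Since $1+C(x)\subseteq C(x+1)$, the variable $U^+(\xi)$ is integrable for every $\xi\in C(x)$.

*Remark 1.2.* Let $v(y)=\inf\{E[V(Y_T)]:Y\text{ deflator},\ Y_0=y\}$. We use the following facts from [KS99, Theorem 2.1 and Proposition 3.1], which require no condition on the elasticity.

1. $u$ is continuously differentiable, $u(x)=\inf_{y>0}\{v(y)+xy\}$ and $v(y)=\sup_{x>0}\{u(x)-xy\}$. The infimum defining $v(y)$ is attained whenever it is finite. In particular $\mathcal D\neq\emptyset$ and $L=\inf\{y>0:v(y)<\infty\}$.
2. If $h\ge0$ and $E[h\xi]\le xy$ for all $\xi\in C(x)$, then $h\le Y_T$ for a deflator $Y$ with $Y_0=y$.

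## 2 The representation of the relaxed functional

### 2.1 Preliminary lemmata

Stopping times take values in $[0,T]$, and relations between processes hold up to evanescence. We set $X_{0-}=X_0$ and $X_{T+}=X_T$. A *strong supermartingale* is an optional process which is integrable, and satisfies the supermartingale inequality, at all stopping times. A nonnegative strong supermartingale has left and right limits. It also has a Mertens decomposition $Z_0+M-A-B_-$, with $M$ a local martingale and $A,B$ as in Definition 1.1. See [DM82, Appendix I, Theorems 4 and 20] and [CS16, Section 2].

**Lemma 2.1.** *Let $Z^1\ge Z^2\ge0$ be strong supermartingales and $Z=Z^1-Z^2$. Let $(\sigma_m)$ be nondecreasing stopping times with $P(\sigma_m=T)\to1$ and $E[\sup_{t\le\sigma_m}Z^1_t]<\infty$. Then*

$$\delta(Z)=\lim_mE[Z_{\sigma_m}]-E[Z_T].$$

*In particular $\delta(Z)=\delta(Z^1)-\delta(Z^2)$.*

*Proof.* Both sequences $E[Z^i_{\sigma_m}]$ are nonincreasing, so the right side exists. Call it $\delta'$. It equals $\lim_mE[Z_{\sigma_m};\sigma_m<T]$. The bound

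$$E[(Z_{\sigma_m}-k)^+]\ge E[Z_{\sigma_m};\sigma_m<T]-kP(\sigma_m<T)$$

gives $\delta(Z)\ge\delta'$.

For the converse, put $\varepsilon_m=E[Z^2_{\sigma_m}]-\lim_lE[Z^2_{\sigma_l}]$, which tends to zero. Given $\tau$ and $l\ge m$, let $G=\{\tau>\sigma_m\}$ and $\rho=(\tau\wedge\sigma_l)\vee\sigma_m$. Then $E[Z^1_\rho;G]\le E[Z^1_{\sigma_m};G]$ and $E[Z^2_{\sigma_m}-Z^2_\rho;G]\le\varepsilon_m$. Fatou's lemma, as $l\to\infty$, yields $E[Z_\tau;G]\le E[Z_{\sigma_m};G]+\varepsilon_m$. Hence

$$\sup_\tau E[(Z_\tau-k)^+]\le E\Big[\Big(\sup_{t\le\sigma_m}Z^1_t-k\Big)^+\Big]+E[Z_{\sigma_m};\sigma_m<T]+\varepsilon_m .$$

Let $k\to\infty$ and then $m\to\infty$. □

For $X\in\overline{\mathcal X}(x)$ put $\widetilde X=X_--\Delta A$, so that $X=\widetilde X+H\Delta S$. The jumps of a local martingale have zero predictable projection. Hence $\widetilde X$ is the $Q$-predictable projection of $X$, and $0\le\widetilde X\le X_-$.

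**Lemma 2.2.** *Let $X\in\overline{\mathcal X}(x)$ and let $Y$ be a deflator. Then*

$$N^Y_t:=X_tY_t+\int_{(0,t]}Y_-\,dA+\int_{[0,t)}Y\,dB$$

*is a càdlàg supermartingale, and*

$$N^Y=xY_0+\widetilde X\cdot Y+Y_-\cdot(H\cdot S)+[Y,H\cdot S].\tag{5}$$

*The process $XY$ is a strong supermartingale. If $K^Y$ is the predictable nondecreasing process in the Doob–Meyer decomposition of $N^Y$, then*

$$E[X_TY_T]+\Lambda_Y(X)=xY_0-E[K^Y_T].\tag{6}$$

*Proof.* Integrate $YX_+$ by parts, where $X_+=x+H\cdot S-A-B$. Since $[Y,A]=\Delta A\cdot Y$ and $[Y,B]=\sum\Delta Y\Delta B$ [JS03, I.4.49], we get (5).

For $\varepsilon>0$ set $\pi=H/(\widetilde X+\varepsilon)$. Then $\pi\Delta S>-1$. So the stochastic exponential $\mathcal E$ of $\pi\cdot S$ belongs to $\mathcal X(1)$, and $\mathcal E$ and $\mathcal E_-$ are strictly positive. By (5) and another integration by parts,

$$N^Y+\varepsilon Y=(x+\varepsilon)Y_0+\frac{\widetilde X+\varepsilon}{\mathcal E_-}\cdot(\mathcal EY).$$

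The integrand is nonnegative and locally bounded, and $\mathcal EY$ is a supermartingale. The left side is therefore a nonnegative local supermartingale, hence a supermartingale. Letting $\varepsilon\downarrow0$ shows that $N^Y$ is a supermartingale. Subtracting the two nondecreasing integrals shows that $XY$ is a strong supermartingale.

Write $N^Y=xY_0+M-K^Y$. Choose nondecreasing $\sigma_m$ with $P(\sigma_m=T)\to1$ and $M^{\sigma_m}\in\mathcal H^1$. Then $\sup_{t\le\sigma_m}X_tY_t$ is integrable, and $E[N^Y_{\sigma_m}]=xY_0-E[K^Y_{\sigma_m}]$. Lemma 2.1 and monotone convergence give (6). □

The next lemma is the dynamic counterpart of [BG08, Lemma 2.2]. For essential infima of processes in general, see [Del78].

**Lemma 2.3.** *There is a nonincreasing sequence $(Y^k)$ in $\mathcal D$ whose limit $\Phi$ has the following properties.*

1. *$\Phi\le Y$ for every $Y\in\mathcal D$. Hence $\Phi$ is unique and $\Phi_0=L$.*
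2. *$X\Phi$ is a strong supermartingale for every $X\in\overline{\mathcal X}(x)$.*
3. *$Y^k_{\tau-}\downarrow\Phi_{\tau-}$ a.s. for every predictable time $\tau>0$.*

*Proof.* The set $\mathcal D$ is stable under minima. Indeed, a minimum of two supermartingales is a supermartingale, and $V(y\wedge y')=V(y)\vee V(y')$.

Choose a countable family in $\mathcal D$ which realizes $\operatorname{ess\,inf}_{Y\in\mathcal D}Y_t$ at all rational $t$ and at $T$. Its infimum $\Phi'$ is a decreasing limit of elements of $\mathcal D$, and thus a strong supermartingale. By right continuity, $\Phi'_+\le Y$ for all $Y\in\mathcal D$.

The optional set $\{\Phi'\ne\Phi'_+\}$ has countable sections, so it is covered by the graphs of countably many stopping times $\tau_i$. Enlarge the family so that it also realizes each $\operatorname{ess\,inf}_{Y\in\mathcal D}Y_{\tau_i}$, and let $Y^k$ be the minimum of its first $k$ members. For $Y\in\mathcal D$ we have $\Phi\le Y$ on these graphs, and $\Phi\le\Phi'=\Phi'_+\le Y$ elsewhere. This proves item 1. Item 2 follows from Lemma 2.2 by dominated convergence.

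For item 3, let $(\rho_l)$ announce $\tau$ and put $\zeta=\lim_kY^k_{\tau-}$. Clearly $\zeta\ge\Phi_{\tau-}$. Fatou's lemma gives $E[Y^k_{\tau-}|\mathcal F_{\rho_l}]\le Y^k_{\rho_l}$, whence $E[\zeta|\mathcal F_{\rho_l}]\le\Phi_{\rho_l}$. As $\zeta$ is $\mathcal F_{\tau-}$-measurable, letting $l\to\infty$ gives $\zeta\le\Phi_{\tau-}$. □

**Lemma 2.4.** *For $X\in\overline{\mathcal X}(x)$ we have $\Lambda(X)=\inf_{Y\in\mathcal D}\Lambda_Y(X)\le xL$.*

*Proof.* By monotonicity and (6), $\Lambda(X)\le\Lambda_Y(X)\le xY_0$ for $Y\in\mathcal D$. It remains to show that $\Lambda_{Y^k}(X)\to\Lambda(X)$.

The integrals against $B$ converge by dominated convergence. On each path, $Y^k_-\downarrow\Phi_-$ outside a countable set of times, and this set is null for the continuous part of $A$. The jumps of $A$ are exhausted by predictable times, to which Lemma 2.3 applies. So the integrals against $A$ converge as well.

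Finally, take $(\sigma_m)$ as in the proof of Lemma 2.2 for $Y^1$. By Lemma 2.1, $\delta(XY^k)\le E[X_{\sigma_m}Y^k_{\sigma_m}-X_TY^k_T]$ for all $k$ and $m$. Letting $k\to\infty$ and then $m\to\infty$ gives $\lim_k\delta(XY^k)\le\delta(X\Phi)$. □

### 2.2 The computation of $\mathcal R_x$

There are three steps.

1. Limits of wealth processes are shown to have the form (2).
2. For every deflator $Y$, the cost that disappears in the limit is shown to be at most $\Lambda_Y(X)$. This gives the upper bound in (4).
3. Classical payoffs are constructed which collect the utility $\Lambda(X)$.

*Convex combinations* of a sequence $(f^n)$ will always mean elements $g^n\in\operatorname{conv}(f^n,f^{n+1},\dots)$. By [DS94, Lemma A1.1], nonnegative functions on a finite measure space whose convex hull is bounded in measure have convex combinations converging a.e. to a finite limit. We call this the Komlós lemma.

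#### 2.2.1 Step 1: limits of wealth processes

We need the following part of [CS16, Theorem 2.11]. Nonnegative strong supermartingales with a common initial value have convex combinations $X^n$ such that, for every stopping time $\tau$,

$$X^n_\tau\to X_\tau\quad\text{and}\quad X^n_{\tau-}\to X^{(0)}_\tau\quad\text{in probability}.\tag{7}$$

Here $X$ is a nonnegative strong supermartingale and $X^{(0)}$ is a real-valued predictable process.

For every adapted càdlàg nondecreasing $K$ with $K_0=0$, (7) implies

$$\int_0^T\big(|X^n_{t-}-X^{(0)}_t|\wedge1\big)\,dK_t\to0\quad\text{in probability}.\tag{8}$$

To see this, change time by the stopping times $\inf\{t:K_t\ge s\}\wedge T$ and use bounded convergence for $s$ in bounded intervals.

**Proposition 2.5.** *Every sequence in $\mathcal X(x)$ has convex combinations $X^n=x+H^n\cdot S$ for which there is $X=x+H\cdot S-A-B_-\in\overline{\mathcal X}(x)$ such that $H^n\to H$ pointwise and (7) holds with $X^{(0)}=\widetilde X$.*

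*Proof.* The proof takes place under $Q$. Replacing $S$ by $\psi\cdot S$ for a suitable predictable $\psi>0$, we may assume that $S$ is a martingale starting at zero.

*The integrands.* Let $[S]=\sum_i[S^i]$ and $w=(1+[S]_T)^{-1}$. On the predictable σ-field define the finite measure $m(\Gamma)=E_Q[w\int1_\Gamma\,d[S]]$. Let $c^{ij}$ be the $m$-density of $\Gamma\mapsto E_Q[w\int1_\Gamma\,d[S^i,S^j]]$. For bounded predictable $H$,

$$\int H^\top cH\,dm=E_Q\big[w[H\cdot S]_T\big],\qquad\int|(cH)^i|\,dm\le E_Q\big[[H\cdot S]_T^{1/2}\big].\tag{9}$$

The second relation follows from the Kunita–Watanabe inequality and $w[S]_T^{1/2}\le1$. By truncation, (9) extends to all $S$-integrable $H$, and any predictable $H$ with $cH=0$ $m$-a.e. is integrable with zero integral. We may thus assume that all the integrands $H^n$ take values in the range of $c$.

Every $X\in\mathcal X(x)$ satisfies $m(X_->k)\le Q(\sup_tX_t>k)\le x/k$. By the Komlós lemma we may assume that $X^n_-$ converges $m$-a.e. to a finite limit. Then the sets $\Gamma_k=\{\sup_nX^n_-\le k\}$ increase to a set of full $m$-measure.

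Let $f(z)=1-e^{-z}$. For $X\in\mathcal X(x)$, Itô's formula shows that $f(X)+D$ is a nonnegative local martingale, where

$$D=\tfrac12\,e^{-X_-}\cdot[X]^c+\sum e^{-X_-}\big(e^{-\Delta X}-1+\Delta X\big).$$

Thus $E_Q[D_T]\le1$. Use $e^{-z}-1+z\ge\frac13(z^2\wedge|z|)$ and treat separately the jumps of absolute size above one. This gives

$$E_Q\big[(1_{\{X_-\le k\}}\cdot[X])_T^{1/2}\big]\le E_Q\big[(3e^kD_T)^{1/2}+3e^kD_T\big]\le6e^k.$$

By (9), the sequence $(1_{\Gamma_k}cH^n)_n$ is bounded in $L^1(m)$ for each $k$. So $(cH^n)$ is bounded in $L^1$ for some finite measure equivalent to $m$. Apply the Komlós lemma to the positive and negative parts of its coordinates. After further convex combinations $cH^n$ converges $m$-a.e., and so does $H^n$, because it lies in the range of $c$. Set all integrands to zero on the exceptional set. Then $H^n\to H$ everywhere, with $H$ predictable.

*The jumps.* A last passage to convex combinations gives (7) and preserves $H^n\to H$. Since $X^n=X^n_-+H^n\Delta S$, the optional section theorem yields $X=X^{(0)}+H\Delta S$. Let $X=x+M-A-B_-$ be the Mertens decomposition. Then

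$$\Delta M-H\Delta S=X^{(0)}-X_-+\Delta A$$

is predictable. The sets $G_k=\{\sup_n|H^n|\le k\}$ increase to $\Omega\times[0,T]$. The local martingale $1_{G_k}\cdot M-(1_{G_k}H)\cdot S$ has a predictable jump process, so it is continuous. In particular $X^{(0)}=X_--\Delta A$.

*The continuous part.* Write the Doob–Meyer decomposition $f(X^n)=f(x)+M^n-A^n$. As $0\le f\le1$, the energy inequality gives $E_Q[(A^n_T)^2]\le2$. So a subsequence of $(M^n)$ converges weakly in $\mathcal H^2$ to some $M^\infty$.

For each $t$, the variables $A^n_t$ then converge weakly in $L^2$ to $f(x)+M^\infty_t-f(X_t)$. Taking right limits along the rationals, we see that $M^\infty-f(X_+)$ is nondecreasing. Itô's formula for $f(X_+)$ now identifies the continuous martingale part:

$$(M^\infty)^c=e^{-X_-}\cdot M^c.$$

On the other hand, $1_{G_k}\cdot(M^n)^c=(1_{G_k}e^{-X^n_-}H^n)\cdot S^c$. The processes $X^{(0)}$ and $X_-$ differ at only countably many times. By (8) and dominated convergence, these integrals converge in probability to $(1_{G_k}e^{-X_-}H)\cdot S^c$. Being bounded in $\mathcal H^2$, they also converge weakly.

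The map $N\mapsto1_{G_k}\cdot N^c$ is bounded and linear on $\mathcal H^2$, so it preserves weak limits. Comparing the two limits gives $1_{G_k}\cdot M^c=(1_{G_k}H)\cdot S^c$.

Together with the result on the jumps, this shows that $1_{G_k}\cdot M=(1_{G_k}H)\cdot S$ for every $k$. Since $[M]^{1/2}$ is locally integrable, monotone convergence of the brackets shows that $H$ is $S$-integrable. Then $M=H\cdot S$. □

#### 2.2.2 Step 2: the upper bound

**Proposition 2.6.** *For $X^n$ and $X$ as in Proposition 2.5, and for every deflator $Y$,*

$$\limsup_nE[X^n_TY_T]\le E[X_TY_T]+\Lambda_Y(X).$$

*Proof.* Let $K^n$ and $K$ be the processes $K^Y$ of Lemma 2.2 for $X^n$ and $X$. By (6), it suffices to prove

$$E[K_T]\le\liminf_nE[K^n_T].\tag{10}$$

Put $\theta^n=(X^n_-,H^n)$ and $\theta=(\widetilde X,H)$. Pass to a subsequence along which the lower limit in (10) is a limit. By (8), we may also assume that the predictable set $\Gamma=\{\theta^n\to\theta\}$ has full $dP\otimes dK$-measure.

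Let $\Theta_j$ be the matrix with columns $\theta^1,\dots,\theta^j$, and $\Theta_j^\dagger$ its Moore–Penrose inverse. Define the predictable sets

$$\Gamma_j=\Gamma\cap\Big\{\theta^n\in\operatorname{ran}\Theta_j\text{ for all }n,\ \ \|\Theta_j^\dagger\|\le j,\ \ \sup_n|\theta^n|\le j\Big\}.$$

At each $(\omega,t)$ the subspaces $\operatorname{ran}\Theta_j\subseteq\mathbb R^{d+1}$ are eventually constant. From then on the operator norm $\|\Theta_j^\dagger\|$ is nonincreasing. Hence $\Gamma_j\uparrow\Gamma$.

Fix $j$. The predictable processes $\alpha^n=1_{\Gamma_j}\Theta_j^\dagger\theta^n$ are bounded by $j^2$ and converge pointwise to $\alpha=1_{\Gamma_j}\Theta_j^\dagger\theta$. They satisfy

$$1_{\Gamma_j}\theta^n=\sum_{i\le j}\alpha^n_i\theta^i,\qquad1_{\Gamma_j}\theta=\sum_{i\le j}\alpha_i\theta^i.$$

The integrals in (5) are linear in $\theta$. Therefore

$$1_{\Gamma_j}\cdot(X^nY)=\sum_{i\le j}\alpha^n_i\cdot(X^iY),\qquad1_{\Gamma_j}\cdot N^Y=\sum_{i\le j}\alpha_i\cdot(X^iY).$$

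Uniqueness of canonical decompositions gives $1_{\Gamma_j}\cdot K^n=\sum_{i\le j}\alpha^n_i\cdot K^i$ and $1_{\Gamma_j}\cdot K=\sum_{i\le j}\alpha_i\cdot K^i$. Each $K^i_T$ is integrable, so by dominated convergence

$$E[(1_{\Gamma_j}\cdot K)_T]=\lim_nE[(1_{\Gamma_j}\cdot K^n)_T]\le\lim_nE[K^n_T].$$

Let $j\to\infty$ to obtain (10). □

**Lemma 2.7.** *Let $X^n$ and $X$ be as in Proposition 2.5. If $0\le\xi^n\le X^n_T$ and $\xi^n\to\xi$ in probability, then*

$$\limsup_nE[U(\xi^n)]\le E[U(\xi)]+\Lambda(X).$$

*Proof.* For $Y\in\mathcal D$ we have $U(\xi^n)-X^n_TY_T\le V(Y_T)$. By Fatou's lemma,

$$\limsup_nE[U(\xi^n)-X^n_TY_T]\le E[U(\xi)-X_TY_T].$$

Adding the inequality of Proposition 2.6 gives the bound $E[U(\xi)]+\Lambda_Y(X)$. Now apply Lemma 2.4. □

#### 2.2.3 Step 3: the lower bound and the final formula

**Lemma 2.8.** *If $X\in\overline{\mathcal X}(x)$ and $0\le\xi\le X_T$, then $\mathcal R_x(\xi)\ge E[U(\xi)]+\Lambda(X)$.*

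*Proof.* We may assume that $E[U(\xi)]>-\infty$. The idea is to maximize a utility which keeps only the tail of $U$ and penalizes any shortfall below $\xi$. For $k\ge1$ and $z\ge0$ let

$$U_k(z)=U(k+z)-U(k),\qquad W(\omega,z)=U_k(z)+k\,\frac{z\wedge\xi(\omega)}{1+\xi(\omega)}.$$

For $z<0$ put $W(\omega,z)=(U'(k)+k)z$. Then $F(\eta)=E[W(\eta)]$ is concave, nondecreasing and Lipschitz on $L^1(P)$. Let $w_k$ be its supremum over $C(x)\cap L^1(P)$. It is finite, because

$$E[U_k(\eta)]\le E[U_1(\eta)]\le u(x+1)-U(1),\qquad\eta\in C(x).\tag{11}$$

The Fenchel–Rockafellar theorem [Bre83, Chapter I] provides $h\in L^\infty$ with

$$w_k=\sup_{\eta\in L^1}\{F(\eta)-E[h\eta]\}+\sup_{\eta\in C(x)\cap L^1}E[h\eta].$$

Both suprema are nonnegative, hence finite. Monotonicity of $F$ then forces $h\ge0$. By monotone convergence the second supremum may be taken over all of $C(x)$. Remark 1.2 thus gives a deflator $Y$ such that

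$$E[W(\eta)-\eta Y_T]\le w_k-xY_0\quad\text{for all bounded }\eta\ge0.\tag{12}$$

First take $\eta=I(Y_T)\wedge n$. The variables $U(\eta)-\eta Y_T$ are at least $U(1)-Y_T$ and increase to $V(Y_T)$. Since $W\ge U-U(k)$, it follows that $Y\in\mathcal D$. Next take $\eta=X_T\wedge n$ and let $n\to\infty$. By (6) and Lemma 2.4,

$$w_k\ge kE\Big[\frac{\xi}{1+\xi}\Big]+xY_0-E[X_TY_T]\ge kE\Big[\frac{\xi}{1+\xi}\Big]+\Lambda(X).$$

So there are $\eta^k\in C(x)$ with

$$E[U_k(\eta^k)]-kE\Big[\frac{(\xi-\eta^k)^+}{1+\xi}\Big]\ge\Lambda(X)-\frac1k.\tag{13}$$

By (11) and (13), $(\xi-\eta^k)^+\to0$ in probability.

Let $r_k=U'(k)^{-1/2}$, so that $r_k\to\infty$ and $U_k(r_k)\le U'(k)^{1/2}\to0$. The events $G_k=\{\eta^k>r_k\}$ satisfy $P(G_k)\to0$, since $C(x)$ is bounded in probability. Hence the payoffs

$$\zeta^k=\eta^k1_{G_k}+(\eta^k\wedge\xi)1_{G_k^c}\in C(x)$$

converge to $\xi$ in probability. By (13), $\liminf_kE[U_k(\zeta^k);G_k]\ge\Lambda(X)$. For $z\ge1$ we have $U(z)\ge U_k(z)+U(1)-U'(1)$, so also

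$$\liminf_kE[U(\zeta^k);G_k]\ge\Lambda(X).$$

Finally fix $\varepsilon\in(0,1)$. The payoffs $(1-\varepsilon)\zeta^k+\varepsilon x$ belong to $C(x)$, and their utilities are at least $U(\varepsilon x)$. Fatou's lemma on $G_k^c$ and concavity give

$$\liminf_kE\big[U((1-\varepsilon)\zeta^k+\varepsilon x)\big]\ge(1-\varepsilon)\big(E[U(\xi)]+\Lambda(X)\big)+\varepsilon U(x).$$

A diagonal sequence with $\varepsilon\downarrow0$ completes the proof. □

**Theorem 2.9.** *Under the assumptions of Section 1, formula (4) holds for all $x>0$ and $\xi\in C(x)$ with $E[U(\xi)]>-\infty$, and the maximum in it is attained. If $E[U(\xi)]=-\infty$, then $\mathcal R_x(\xi)=-\infty$.*

*Proof.* By a diagonal argument there are $\xi^n\in C(x)$ with $\xi^n\to\xi$ a.s. and $E[U(\xi^n)]\to\mathcal R_x(\xi)$. Choose wealth processes whose terminal values dominate the $\xi^n$, and apply Proposition 2.5 to them. Use the same convex weights on the $\xi^n$. The new payoffs still converge a.s. to $\xi$. By concavity, the lower limit of their expected utilities is at least $\mathcal R_x(\xi)$.

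The limit process $X$ satisfies $X_T\ge\xi$, and Lemma 2.7 gives $\mathcal R_x(\xi)\le E[U(\xi)]+\Lambda(X)$. Lemma 2.8 gives the opposite inequality for every relaxed process that dominates $\xi$ at time $T$. □

## 3 Utility maximization

### 3.1 The dual solution

The concave function $u$ satisfies $U(x)\le u(x)<U(\infty)$. The strict inequality follows from Assumption 0 if $U(\infty)=\infty$, and from the boundedness of $C(x)$ in probability otherwise. Hence $u'>0$.

Fix $x>0$ and let $y=u'(x)$. By Remark 1.2 there is $\widehat Y\in\mathcal D$ with

$$\widehat Y_0=y,\qquad u(x)=v(y)+xy=E[V(\widehat Y_T)]+xy.\tag{14}$$

Any such process may be used below. Put $\xi^*=I(\widehat Y_T)$.

### 3.2 The relaxed maximization

**Theorem 3.1.** *Let $S$ be an $\mathbb R^d$-valued semimartingale with an equivalent σ-martingale measure, let $U$ be as in Section 1, and suppose Assumption 0. Then the following holds for every $x>0$.*

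**a-** *The relaxed problem has a solution, and*

$$u(x)=\max_{X\in\overline{\mathcal X}(x)}\Big\{E\Big[U(X_T)+\int_{(0,T]}\Phi_-\,dA+\int_{[0,T)}\Phi\,dB\Big]+\delta(X\Phi)\Big\}=\min_{z>0}\{v(z)+xz\}.\tag{15}$$

*Every maximizing sequence in $\mathcal X(x)$ has convex combinations which converge to a solution, in probability at every stopping time.*

**b-** *A process $X\in\overline{\mathcal X}(x)$ is a solution if and only if:*

1. *$X_T=\xi^*$;*
2. *$X\widehat Y+\int_{(0,\cdot]}\widehat Y_-\,dA+\int_{[0,\cdot)}\widehat Y\,dB$ is a local martingale;*
3. *$dA$ is carried by $\{\widehat Y_-=\Phi_-\}$ and $dB$ by $\{\widehat Y=\Phi\}$;*
4. *$X(\widehat Y-\Phi)$ is of class (D).*

**c-** *Every maximizing sequence for (1) converges in probability to $\xi^*$. All solutions of (15) have the same singular utility,*

$$\Lambda(X)=s(x):=xy-E[\xi^*\widehat Y_T].$$

*Problem (1) has a solution if and only if $s(x)=0$. This is the case whenever $\Phi\le\lambda\widehat Y$ for a constant $\lambda<1$.*

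*Proof.* Let $X\in\overline{\mathcal X}(x)$. By (14), (6) and Lemma 2.1,

$$\begin{aligned}u(x)-E[U(X_T)]-\Lambda(X)={}&E\big[V(\widehat Y_T)+X_T\widehat Y_T-U(X_T)\big]+E\big[K^{\widehat Y}_T\big]\\&+E\Big[\int(\widehat Y_--\Phi_-)\,dA+\int(\widehat Y-\Phi)\,dB\Big]+\delta\big(X(\widehat Y-\Phi)\big).\end{aligned}\tag{16}$$

All four terms on the right are nonnegative.

**Item a).** By (16), no relaxed process yields more than $u(x)$. Apply Proposition 2.5 to a maximizing sequence. Its convex combinations are still maximizing. Lemma 2.7 with $\xi^n=X^n_T$ then gives $u(x)\le E[U(X_T)]+\Lambda(X)$. The last equality in (15) follows from (14) and Remark 1.2.

**Item b).** The four terms in (16) vanish exactly under conditions 1–4, in that order.

**Item c).** By a) and b), $\xi^*\in C(x)$. In particular $\xi^*$ is finite and $\widehat Y_T>0$. The random convex function

$$g(z)=V(\widehat Y_T)+z\widehat Y_T-U(z)$$

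is nonnegative and vanishes only at $\xi^*$. If $(\xi^n)$ is maximizing, then $E[g(\xi^n)]\le u(x)-E[U(\xi^n)]\to0$. Along any subsequence where $g(\xi^n)\to0$ a.s., convexity gives $\xi^n\to\xi^*$ a.s. This proves convergence in probability.

From $g(\xi^*)=0$ and (14) we get $u(x)=E[U(\xi^*)]+s(x)$. This identifies $\Lambda(X)$. It also gives the criterion for (1), since $\xi^*$ is the only possible solution.

Finally, a solution $X$ satisfies $\Lambda(X)=\Lambda_{\widehat Y}(X)<\infty$. If $\Phi\le\lambda\widehat Y$, then $\Lambda(X)\le\lambda\Lambda_{\widehat Y}(X)$, and so $\Lambda(X)=0$. □

### 3.3 Complete markets

Call the market complete if every $\xi\in L^1_+(Q)$ is the terminal value of a nonnegative wealth process with initial capital $E_Q[\xi]$.

Every model $(\Omega,P,Q)$ of [BG08] arises in this way. Take Borel sets $G_n$ which generate the Borel σ-field, and times $0=t_0<t_1<\dots\uparrow T$. Let $\mathcal F_t$ be the completion of $\sigma(G_n:t_n\le t)$, and put

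$$S=\sum_{n\ge1}2^{-n}\big(1_{G_n}-Q(G_n|\mathcal F_{t_{n-1}})\big)1_{[t_n,T]}.$$

Each atom splits into at most two at each step, so every $Q$-martingale is a constant plus an integral of $S$.

Let $Z$ be the density process of $Q$, and $x_M=E_Q[I(LZ_T)]\in(0,\infty]$.

**Corollary 3.2.** *In a complete market $\xi^*=I(yZ_T)$.*

1. *If $x<x_M$, then $y>L$, $E_Q[\xi^*]=x$, and $\xi^*$ solves (1).*
2. *If $x\ge x_M$, then $y=L$ and $u(x)=u(x_M)+L(x-x_M)$. One solution of (15) sets aside $B_0=x-x_M$ and replicates $\xi^*$ with the rest.*

*Proof.* Testing a deflator against indicators gives $Y_T\le Y_0Z_T$. Hence $v(z)=E[V(zZ_T)]$ for all $z>0$. So $\Phi\le LZ$, and we may take $\widehat Y=yZ$.

If $y>L$, Theorem 3.1 c) gives $s(x)=0$, that is, $x=E_Q[I(yZ_T)]<x_M$. If $y=L$, then $0\le s(x)=L(x-x_M)$. Since $\Phi_0=L$, the strategy in item 2 collects this amount. □

We can also say exactly when an optimizer exists in the form sought in [BG08]. Let $\Omega$ be Polish and let $Q$ have full support. For $g\in\mathcal C_b(\Omega)$ put $J_V(g)=E[V(gZ_T)]$, and let $\varphi$ be the pointwise infimum of $\mathrm{Dom}(J_V)$. Then $\varphi\le L$. By [BG08, Lemmata 2.2 and 2.4], there are $g_k\in\mathrm{Dom}(J_V)$ with $g_k\downarrow\varphi$, and the weak\* relaxation of expected utility is

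$$\overline{I_U}(\mu)=\inf_{g\in\mathcal C_b(\Omega)}\{\mu(g)+J_V(g)\}.$$

**Proposition 3.3.** *In this setting, suppose only Assumption 0. A Borel measure $\mu\ge0$ with $\mu(\Omega)\le x$ satisfies $\overline{I_U}(\mu)\le u(x)$. Equality holds if and only if $\mu=\xi^*dQ+\nu$, where $\nu\ge0$ has mass $(x-x_M)^+$ and is carried by $\{\varphi=L\}$. Thus the value $u(x)$ is attained by a measure if and only if $x\le x_M$ or $\varphi$ takes the value $L$.*

*Proof.* The convex function $G(g)=\mu(g)+J_V(g)$ satisfies $G(y)\le xy+v(y)=u(x)$, which proves the inequality.

Suppose that $\inf G=u(x)$. Then $\mu(\Omega)=x$, and the constant $y$ minimizes $G$. Let $\nu=\mu-\xi^*dQ$. By monotone convergence of the difference quotients, the derivative of $G$ at $y$ towards $g\in\mathrm{Dom}(J_V)$ is $\nu(g-y)$. So $\nu(g-y)\ge0$.

The choice $g=y+h$, with $h\ge0$ bounded and continuous, shows that $\nu\ge0$. Its mass is $(x-x_M)^+$ by Corollary 3.2. If the mass is positive then $y=L$, and the choice $g=g_k$ gives $\nu(\varphi-L)\ge0$ in the limit. Hence $\nu$ is carried by $\{\varphi=L\}$.

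Conversely, let $\mu$ have the stated form. For $g\in\mathrm{Dom}(J_V)$, Fenchel's inequality gives

$$G(g)\ge E[U(\xi^*)]+\nu(g)\ge E[U(\xi^*)]+L(x-x_M)^+=u(x).\qquad\square$$

## 4 Examples

As in [BG08], take $V(y)=e^{1/y}$, so that $I(y)=y^{-2}e^{1/y}$. Let $J=\{4^{3^j}:j\ge0\}$ and

$$a_n=n\log2-\sqrt n\quad(n\in J),\qquad a_n=1\quad(n\notin J).$$

For $n\in J$ we have $2^{-n}I(1/a_n)=a_n^2e^{-\sqrt n}$. Therefore $x_0:=\sum_{n\ge1}2^{-n}I(1/a_n)$ is finite. In each example $\kappa$ is the constant that normalizes $P$.

**Example 4.1 (the term in $B$ is needed).** Let $\Omega=\{1,2,\dots\}$, $Q(n)=2^{-n}$, $P(n)=\kappa a_n2^{-n}$ and $T=1$. Let $\mathcal F_t=\sigma(\{n\}:1/n\le t)$ and $S_t=E_Q[\zeta|\mathcal F_t]$, where $\zeta(n)=2^{-n}$. At time $1/n$, for $n\ge2$, one atom splits in two and $S$ moves, so the market is complete. Here

$$v(y)=\sum_n\kappa a_n2^{-n}e^{\kappa a_n/y}$$

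is finite exactly when $y\ge\kappa$. Thus $L=\kappa$ and $x_M=x_0$.

For $t>0$ the atoms of $\mathcal F_t$ are finite sets. Multiplying $LZ$ by $\varepsilon\in(0,1)$ on one of them, from time $t$ on, gives an element of $\mathcal D$. Hence $\Phi_t=0$ for $t>0$, and $\Lambda(X)=\kappa B_0$. For $x>x_0$ every solution of (15) has $B_0=x-x_0$.

With the discrete topology the same argument gives $\varphi\equiv0$. By Proposition 3.3, no measure attains $u(x)$ for these $x$. Compare [BG08, Example 4.4].

**An incomplete model.** The next two examples are the cases $r=0$ and $r=1$ of a sequence of bets which may be cancelled. The states are $e_n$ for $n\ge1$, $c_n$ for $n-1\in J$, and, only if $r=1$, a state $\omega_\infty$. Their probabilities are

$$P(e_n)=\kappa a_n2^{-n},\qquad P(c_n)=\kappa2^{-n},\qquad P(\omega_\infty)=\kappa.$$

Let $0=t_0<t_1<\dots\uparrow T$. The states $e_n$ and $c_n$ are revealed at time $t_n$, and $R_n$ denotes the atom of the states still unrevealed. Put $\rho_n=r+2^{-n}$. The single asset moves only at the times $t_n$. It moves by $-2^{-n}$ on $e_n$, by $4^{-n}/\rho_n$ on $R_n$, and by zero elsewhere.

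A self-financing wealth $w_{n-1}$ on $R_{n-1}$ therefore stays at $w_{n-1}$ on $c_n$. It can become any $\xi_n\ge0$ on $e_n$ and $w_n\ge0$ on $R_n$ such that

$$\rho_{n-1}w_{n-1}=\rho_nw_n+2^{-n}\xi_n.\tag{17}$$

To obtain an equivalent martingale measure, give $c_n$, when present, conditional probability $2^{-n}$, and divide the rest between $e_n$ and $R_n$ in the ratio $2^{-n}:\rho_n$.

For a deflator $Y$ set

$$\eta_n=\frac{P(R_n)Y_{t_n}(R_n)}{\rho_n},\qquad\gamma_n=\kappa a_nY_T(e_n),\qquad\beta_n=\frac{P(c_n)Y_T(c_n)}{\rho_{n-1}},$$

with $\beta_n=0$ if $n-1\notin J$. By (17),

$$\max(\eta_n,\gamma_n)+\beta_n\le\eta_{n-1}.\tag{18}$$

This remains true if $\eta_{n-1}$ is computed at any time in $[t_{n-1},t_n)$. Conversely, nonnegative sequences satisfying (18) define a deflator which is constant between the $t_n$ and continuous at $T$.

Let $Y\in\mathcal D$. The series $\sum_na_n2^{-n}e^{\kappa a_n/\gamma_n}$ converges, so $\lim_n\eta_n\ge\kappa$. Also $Y_T>0$, so infinitely many $\beta_n$ are positive, and $\eta_n>\kappa$ for all $n$. On the other hand, for every $\varepsilon>0$ the choice

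$$\beta_n=\varepsilon/\sqrt n\quad(n-1\in J),\qquad\eta_n=\gamma_n=\kappa+\sum_{k>n}\beta_k$$

gives an element of $\mathcal D$. So Assumption 0 holds, and $\Phi=\kappa\rho_n/P(R_n)$ on $R_n\times[t_n,t_{n+1})$. As in Example 4.1, $\Phi=0$ once the state is known.

It follows that $\widehat Y>\Phi$ everywhere, and $\widehat Y_->\Phi_-$ except possibly at $(\omega_\infty,T)$. By Theorem 3.1 b), a solution has $B=0$, and its process $A$ can increase only by a jump at $(\omega_\infty,T)$.

For $\widehat Y$ we must have $\gamma_n=\eta_{n-1}-\beta_n\ge\kappa$, since otherwise raising $\gamma_n$ would lower $E[V(\widehat Y_T)]$. Likewise, if $r=1$, then $\widehat Y_T(\omega_\infty)=\lim_n\eta_n/\kappa\ge1$. Hence

$$\xi^*(e_n)\le I(1/a_n),\qquad\xi^*(\omega_\infty)\le I(1).\tag{19}$$

**Example 4.2 (the term $\delta$ is needed, at every endowment).** Let $r=0$. A solution $X$ is then self-financing. By (17), $2^{-n}w_n$ decreases to some $z\ge0$. Lemma 2.1, with $\sigma_m=t_m$ on $R_m$ and $\sigma_m=T$ elsewhere, gives

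$$s(x)=\delta(X\Phi)=\kappa z.$$

Suppose that $z=0$. If $n<k$ both lie in $J$, then $2^n\le e^{\sqrt k/2}$. So (17) and (19) give, for $n\in J$,

$$w_n=\sum_{k>n}2^{n-k}\xi^*(e_k)\le I(1)+\sum_{k\ge1}k^2e^{-\sqrt k/2}.$$

Since $\xi^*(c_{n+1})=w_n$, the numbers $\beta_{n+1}=\frac\kappa2U'(w_n)$ of $\widehat Y$ are bounded away from zero for $n\in J$. This contradicts $\sum_n\beta_n\le\eta_0$.

Thus $s(x)>0$, and (1) has no solution for any $x>0$. Nevertheless $u$ is strictly concave. Indeed, $u'(x)$ determines $\xi^*$, and the values of $\xi^*$ at $e_1,\dots,e_4,c_5$ determine $x$ through (17). So the complete market picture of Corollary 3.2, with a classical solution below a threshold and a linear value function above it, does not extend to incomplete markets.

**Example 4.3 (the term in $A$ is needed).** Let $r=1$. Summing (17) and using (19), a solution satisfies

$$2x=\sum_n2^{-n}\xi^*(e_n)+\xi^*(\omega_\infty)+\Delta A_T(\omega_\infty)\le x_0+I(1)+\Delta A_T(\omega_\infty).$$

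The process $X\Phi$ is bounded, so $\delta(X\Phi)=0$. For $x>(x_0+I(1))/2$, every solution therefore has $\Delta A_T(\omega_\infty)>0$, and $s(x)=\kappa\,\Delta A_T(\omega_\infty)$. The investor holds the surplus for as long as cancellation is possible, and commits it to long shots just before the horizon.

## References

[AS94] J.-P. Ansel and C. Stricker. *Couverture des actifs contingents et prix maximum.* Ann. Inst. H. Poincaré Probab. Statist. 30, 303–315, 1994.

[BG08] S. Biagini and P. Guasoni. *Relaxed utility maximization.* Preprint, July 15, 2008. Published as *Relaxed utility maximization in complete markets*, Math. Finance 21/4, 703–722, 2011. Numbering and assumptions are quoted from the preprint.

[Bre83] H. Brezis. *Analyse fonctionnelle.* Masson, 1983.

[CM12] I. Csiszár and F. Matúš. *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities.* Kybernetika 48, 637–689, 2012.

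[CS16] C. Czichowsky and W. Schachermayer. *Strong supermartingales and limits of nonnegative martingales.* Ann. Probab. 44/1, 171–205, 2016.

[Del78] C. Dellacherie. *Sur l'existence de certains ess.inf et ess.sup de familles de processus mesurables.* Séminaire de Probabilités XII, Springer, 1978.

[DM82] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B.* North-Holland, 1982.

[DS94] F. Delbaen and W. Schachermayer. *A general version of the fundamental theorem of asset pricing.* Math. Ann. 300, 463–520, 1994.

[DS99] F. Delbaen and W. Schachermayer. *A compactness principle for bounded sequences of martingales with applications.* Progr. Probab. 45, 137–173, Birkhäuser, 1999.

[JS03] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* Springer, second edition, 2003.

[KS99] D. Kramkov and W. Schachermayer. *The asymptotic elasticity of utility functions and optimal investment in incomplete markets.* Ann. Appl. Probab. 9/3, 904–950, 1999.

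[KS03] D. Kramkov and W. Schachermayer. *Necessary and sufficient conditions in the problem of optimal investment in incomplete markets.* Ann. Appl. Probab. 13/4, 1504–1516, 2003.

[Leo10] C. Léonard. *Entropic projections and dominating points.* ESAIM Probab. Stat. 14, 343–381, 2010.

[Mel24] V. Melnikov. *Limit theorems for σ-localized Émery convergence.* Preprint, 2024.

[Mos15] O. Mostovyi. *Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption.* Finance Stoch. 19, 135–159, 2015.

[RS06] M. Rásonyi and Ł. Stettner. *On the existence of optimal portfolios for the utility maximization problem in discrete time financial market models.* In *From Stochastic Calculus to Mathematical Finance*, 589–608, Springer, 2006.
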